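# Subsampling for functional quantile regression: minimax risk and small ball probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In subsampling for functional quantile regression, $n$ curves are available but only $r$ responses are used. We ask how the smallest attainable integrated mean squared error depends on $n$. For Gaussian curves and an error scale that is affine in a norm of the curve, we find the minimax risk over all sequential subsampling rules and all estimators. The constant is exact as long as $\log(n/r)$ is small compared with a certain power of $r$. This risk is attained by keeping the $r$ *smallest* curves, whereas probabilities proportional to a seminorm, such as the functional L-optimal ones, never improve on uniform sampling. When the error scale is proportional to the norm, the optimal rule improves the rate by a power of $\log(n/r)$, and the gain is governed by a small ball probability. For norms of $L^1$ type we obtain the minimax rate for every $n$. It has three regimes, and in the last one the ill-posedness of the problem disappears.

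## 1 Introduction

Curves are often recorded in much larger numbers than can be labelled or used in a fit. A regression is then computed from a subsample, and one has to decide which curves it should contain.

For scalar covariates there are two main approaches. The first minimizes the asymptotic variance of an inverse probability weighted estimator; see Wang et al. (2018) and, for quantile regression, Wang and Ma (2021). The second drops the weights and treats selection as a design problem (Pronzato and Wang 2021). Kolossov et al. (2023) showed that the first approach can be far from optimal. Closest in spirit to our work, Chaudhuri et al. (2017) showed that selecting low-noise points helps in finite-dimensional heteroscedastic regression.

For functional covariates, sampling probabilities were proposed by Liu et al. (2021) and He and Yan (2022), and Vayness and Sangnier (2026) treated kernel methods. For functional quantile regression, Yan et al. (2022) derived A-optimal (FAopt) and L-optimal (FLopt) probabilities and recommended the latter,
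$$\pi_i\propto\Big|\int_0^1x_i(t)\boldsymbol B(t)\,dt\Big|,$$
where $\boldsymbol B$ is a B-spline basis and $|\cdot|$ is the Euclidean norm. These works analyse particular estimators.

The minimax theory, on the other hand, concerns curves that are not selected. Hall and Horowitz (2007) and Kato (2012) found the rates for mean and quantile regression, and Meister (2011) found the exact constant for mean regression. Delaigle et al. (2009) quantified the benefit of weighting under heteroscedasticity. Exact constants under sequential design are known for a scalar predictor that can be placed freely (Efromovich 2007).

We know of no result that says what a pool of $n$ curves is worth when $r$ responses may be read. The heteroscedastic experiment of Yan et al. (2022) makes this question pointed. There the error scale is $\int_0^1(1+t)|x_i(t)|\,dt$, so rescaling a curve changes signal and noise equally. One might expect the size of a curve to be irrelevant, and in finite dimensions selection can indeed gain only a bounded factor. We show that in infinite dimensions the gain is unbounded, and that it comes from the small curves, which FLopt tends to discard.

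Section 2 sets out the model. Section 3 contains the optimal rule, the exact minimax risk, the comparison with norm-based probabilities, and the rates for very large pools. Section 4 works out the error scale above for Brownian curves, and Section 5 concludes. The proofs are in the Appendix.

## 2 Model and risk

### 2.1 Functional quantile regression

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2[0,1]$ and $\|\cdot\|_p$ the $L^p$ norm. The pool consists of $n$ independent pairs with
$$y_i=\langle x_i,\beta\rangle+\sigma(x_i)e_i,\qquad \sigma(x)=\sigma_0+\sigma_1\|x\|_* .\tag{1}$$
Here $x_i$ is a copy of a random curve $X$, $\|\cdot\|_*$ is a norm, and $\sigma_0,\sigma_1\ge0$ are not both zero. The error $e_i$ is independent of $x_i$ and has $\tau$-th quantile zero. The case $\sigma_1=0$ gives i.i.d. errors, and $\sigma_0=0$ covers the heteroscedastic scale above. We write $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$.

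**Assumption 1.** $X=\sum_j\kappa_j^{1/2}\xi_j\phi_j$, where the $\xi_j$ are independent $N(0,1)$ and $\{\phi_j\}$ is a uniformly bounded orthonormal basis. The $\kappa_j$ are positive, and $\kappa_j\sim\kappa j^{-a}$ with $\kappa>0$ and $a>1$.

**Assumption 2.** $\beta\in\Theta=\{b:\sum_jj^{2s}b_j^2\le Q\}$, where $b_j=\langle b,\phi_j\rangle$, $Q>0$ and $s>1/2$.

**Assumption 3.** The error density $f$, with distribution function $F$, lies in the class $\mathcal F$ of $C_1$-Lipschitz densities with $F(0)=\tau$ and $f(0)=f_0>0$. Here $C_1\ge\omega:=f_0^2/\{\tau(1-\tau)\}$.

**Assumption 4.** There is a constant $C_2$ with $C_2^{-1}\|x\|_1\le\|x\|_*\le C_2\|x\|_2$ for all $x$.

**Remark 1.** Lemma 1 of Yan et al. (2022) takes all eigenvalues of the spline Gram matrix with $K$ knots to be of order $1/K$. For curves bounded in $L^2$, the trace of that matrix is itself $O(1/K)$, so this cannot hold as $K\to\infty$. We therefore let the eigenvalues decay, and we use none of their asymptotic results.

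### 2.2 Subsampling rules and the minimax risk

A *rule* sees all $n$ curves and reads at most $r\le n$ distinct responses, one at a time. Each choice may depend on the curves, on the responses already read, and on independent randomization. Sampling with replacement is included, since a repeated index gives nothing new. Define
$$\mathcal R(n,r)=\inf_{\text{rule},\,\hat\beta}\ \sup_{\beta\in\Theta,\,f\in\mathcal F}\mathrm E\|\hat\beta-\beta\|_2^2 .$$
The estimator may use all the curves, and everything except $\beta$ and $f$ is treated as known. Limits are taken as $r\to\infty$, with $n\ge r$ depending on $r$. We put
$$\eta=r/n,\qquad L=\log(en/r),\qquad\gamma=2/(a-1).$$

### 2.3 The effective sample size

Let $T=\|X\|_*$, and let $\Lambda(\delta)=-\log \mathrm P(T\le\delta)$ be its small ball function. Let $\delta_u$ be the $u$-th quantile of $T$, and $\nu_\delta$ the law of $X$ given $T\le\delta$. Define
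$$W(\eta)=\int_0^\eta(\sigma_0+\sigma_1\delta_u)^{-2}du,\qquad N=\omega\,nW(r/n).\tag{2}$$
By Lemma 2 below, $N\asymp r$ if $\sigma_0>0$, and $N\asymp rL^{a-1}$ if $\sigma_0=0$.

The cutoff and the risk of Pinsker (1980) at sample size $N$ are
$$m=m(N)=\Big\{\frac{(s+a+1)(2s+a+1)}{s}Q\kappa N\Big\}^{\frac1{2s+a+1}},\qquad \mathcal P(N)=\frac{2s+a+1}{a+1}\,Qm^{-2s}.$$
With $\ell_j=\{1-(j/m)^s\}_+$, Riemann sums give
$$\sum_j\frac{\ell_j}{N\kappa_j}\sim\mathcal P(N),\qquad\sum_j\frac{\ell_j(1-\ell_j)}{N\kappa_j}\sim Qm^{-2s}.\tag{3}$$

## 3 The optimal subsampling

### 3.1 Subsampling estimator and its risk

The rule is to **read the responses of the $r$ curves with the smallest $\|x_i\|_*$**.

The selected curves are not Gaussian, and their covariance operator has no explicit form. We avoid inverting it by Gaussian integration by parts, as in the score function method of Stoker (1986). Fix $\varepsilon\in(0,1/4)$ and a small $\theta>0$, and let $\delta=\delta_{(1-\varepsilon)\eta}$. Define
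$$g(x)=\frac{\min\{1,(\delta-\|x\|_*)_+/(\theta\delta^{1+\gamma})\}}{\{\sigma_0+\sigma_1\max(\|x\|_*,\theta\delta)\}^{2}},\qquad z_j(x)=\frac{g(x)\langle x,\phi_j\rangle/\kappa_j-\partial_jg(x)}{\bar g}.\tag{4}$$
Here $\bar g=\int g\,d\nu_\delta$, and $\partial_j$ is the derivative in the direction $\phi_j$.

If the number of curves with $\|x_i\|_*\le\delta$ is outside $[(1-2\varepsilon)r,r]$, set $\hat\beta=0$. Otherwise all these curves have been selected. In order of index, let $\mathcal I_1$ consist of the first $\lfloor\varepsilon r\rfloor$ of them and $\mathcal I_2$ of the next $k_2=\lfloor(1-3\varepsilon)r\rfloor$. Let $\tilde\beta$ minimize $\sum_{\mathcal I_1}\rho_\tau(y_i-\langle x_i,b\rangle)$ over $b\in\Theta$, and put
$$\hat\beta=\sum_j\ell_j\Big\{\tilde\beta_j+\frac1{f_0k_2}\sum_{i\in\mathcal I_2}z_j(x_i)\sigma(x_i)\psi_\tau(y_i-\langle x_i,\tilde\beta\rangle)\Big\}\phi_j.\tag{5}$$

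**Theorem 1.** Let Assumptions 1–4 hold, and let $\theta$ be small enough in terms of $\varepsilon$ and the model. If $L=o(m)$, then
$$\sup_{\beta\in\Theta,\,f\in\mathcal F}\mathrm E\|\hat\beta-\beta\|_2^2\le\frac{1+o(1)}{1-4\varepsilon}\,\mathcal P(N).$$
If only $L=O(m)$, the left side is $O\{\mathcal P(N)\}$.

The condition $L=o(m)$ means $L=o(r^{1/(2s+a+1)})$ if $\sigma_0>0$, and $L=o(r^{1/(2s+2)})$ if $\sigma_0=0$. It holds whenever $n$ is at most polynomial in $r$.

### 3.2 Optimality among all subsampling rules

**Theorem 2 (Exact minimax risk).** Under Assumptions 1–4, if $L=o(m)$, then
$$\mathcal R(n,r)\sim\mathcal P(N),$$
with $N$ given by (2). This risk is attained by keeping the $r$ smallest curves.

With i.i.d. errors, $N=\omega r/\sigma_0^2$ does not involve $n$. In this range no rule, even a sequential one, then improves on uniform sampling. With $\sigma_0=0$, the pool improves the usual rate $r^{-2s/(2s+a+1)}$ to
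$$\mathcal R(n,r)\asymp\{r\log^{a-1}(en/r)\}^{-2s/(2s+a+1)}.$$

Informally, the norm of a curve is carried by its first few scores, while the risk is carried by scores of order $m$. Selection can alter only about $L$ scores. It can thus reduce the noise while leaving the useful part of the signal unchanged.

We next consider sampling in proportion to size. Put $N_0=\omega r\,\mathrm E\sigma^{-2}(X)$. By Theorem 2 with $n=r$, uniform sampling without replacement attains $\mathcal P(N_0)$.

**Theorem 3 (Norm-based probabilities).** Let Assumptions 1–4 hold. Let $S$ be a nonzero continuous seminorm on $L^2[0,1]$, which is nonrandom but may depend on $n$ and $r$. Draw $r$ indices with replacement with probabilities $\pi_i\propto S(x_i)$. Then, for every $n\ge r$ and every estimator,
$$\sup_{\beta\in\Theta,\,f\in\mathcal F}\mathrm E\|\hat\beta-\beta\|_2^2\ge\{1+o(1)\}\mathcal P(N_0).$$

This covers FLopt with any number of knots. It also covers FAopt when its Hessian matrix is replaced by a nonrandom one, such as its expectation. If $\sigma_0=0$ and $n/r\to\infty$, the efficiency of these rules tends to zero.

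**Remark 2.** Theorem 3 does not conflict with the simulations of Yan et al. (2022). They compare probabilities for one fixed estimator and finite-dimensional curves. Here each rule is paired with its best estimator.

### 3.3 Very large pools

For larger pools it pays to select curves that are small except for one narrow spike. When the error scale is of $L^1$ type, a spike adds little noise and gives a local measurement of $\beta$.

**Theorem 4 (All pool sizes).** Let Assumptions 1–4 hold with $\sigma_0=0$, $\|x\|_*\le C_2\|x\|_1$ and $\phi_j(t)=\sqrt2\sin\{(j-\frac12)\pi t\}$. Put $L_1=r^{1/(2s+2)}$ and $L_2=r^{(a+1)/\{a(2s+1)\}}$. Then, uniformly in $n\ge r$,
$$\mathcal R(n,r)\asymp\begin{cases}(rL^{a-1})^{-2s/(2s+a+1)},&L\le L_1,\\ (rL^{a})^{-2s/(2s+a+2)},&L_1\le L\le L_2,\\ r^{-2s/(2s+1)},&L\ge L_2.\end{cases}$$

The last rate is that of ordinary nonparametric regression and does not involve $a$. If $L/L_1\to\infty$ and $L\le L_2$, the middle rate is $o\{\mathcal P(N)\}$. Hence the order $r^{1/(2s+2)}$ in the condition of Theorem 2 cannot be increased.

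**Remark 3.** Let $\sigma_0=0$, and multiply the curves by i.i.d. positive factors $\varsigma_i$ independent of everything else. Each factor is observable, since
$$\varsigma_i^2=\lim_{M\to\infty}M^{-1}\sum_{j\le M}\langle\varsigma_ix_i,\phi_j\rangle^2/\kappa_j\quad\text{a.s.}$$
Dividing the curve and its response by $\varsigma_i$ restores model (1), so $\mathcal R(n,r)$ is unchanged. Theorems 2 and 4 therefore hold for $t$ processes with any degrees of freedom, with the curves ranked after this division.

## 4 An example

Let $X$ be Brownian motion, so that $a=2$, $\kappa=\pi^{-2}$ and the $\phi_j$ are as in Theorem 4. Take the error scale of Yan et al. (2022), $\sigma(x)=\|x\|_*=\int_0^1(1+t)|x(t)|\,dt$.

For a positive continuous weight $\varrho$, Li (2001) proved that
$$-\log\mathrm P\Big(\int_0^1\varrho|X|\le\delta\Big)\sim\frac{4\lambda^3}{27}\Big(\int_0^1\varrho^{2/3}\Big)^3\delta^{-2}\qquad(\delta\to0),$$
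where $\lambda$ is the lowest eigenvalue of $-\frac12\frac{d^2}{du^2}+|u|$ on $\mathbb R$. Here $\lambda=2^{-1/3}|a_1'|$, where $a_1'\approx-1.0188$ is the first zero of the derivative of the Airy function. Thus $\Lambda(\delta)\sim c_*\delta^{-2}$ with
$$c_*=\frac{2|a_1'|^3}{27}\Big\{\frac35(2^{5/3}-1)\Big\}^3\approx0.174 .$$

It follows that $\delta_u^{-2}\sim c_*^{-1}\log(1/u)$ as $u\to0$, so $N\sim\omega rL/c_*$ when $n/r\to\infty$. If also $L=o(r^{1/(2s+2)})$, Theorem 2 gives
$$\mathcal R(n,r)\sim\frac{(2s+3)Q}{3}\left\{\frac{(s+3)(2s+3)Qf_0^2}{s\pi^2c_*\,\tau(1-\tau)}\;r\log\frac nr\right\}^{-2s/(2s+3)}.$$
By Theorem 3, FLopt needs at least a constant times $r\log(n/r)$ responses to reach this accuracy.

## 5 Conclusions

For Gaussian curves and pools of moderate size, all of the gain from subsampling comes from the conditional density at the quantile, and none from leverage. When the error scale is proportional to a norm, this gain is unbounded. The optimal rule needs one norm per curve, uses no responses, and is the same for every $\tau$.

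The estimator (5) uses the covariate law and the model constants, and we have not studied adaptation to them. The results are asymptotic, and we report no simulations. In the last two regimes of Theorem 4 we have obtained rates but not constants.

## Appendix A. Proofs for theoretical results

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $r$, $\beta$, $f$ or the rule. We write $\sigma$ for $\sigma(X)$. By Assumptions 1, 2 and 4,
$$\sup_j|\langle x,\phi_j\rangle|+\sup_{b\in\Theta}|\langle x,b\rangle|\le C\|x\|_*.\tag{6}$$
We begin with seven lemmas, the first of which collects known results.

**Lemma 1.**

(a) (Royen 2014; Latała and Matlak 2017.) For closed symmetric convex sets $A$ and $A'$,
$$\mathrm P(X\in A\cap A')\ge\mathrm P(X\in A)\,\mathrm P(X\in A').$$
Integrating over level sets gives $\mathrm E\{u(X)v(X)\}\le\mathrm Eu(X)\,\mathrm Ev(X)$ whenever $u\ge0$ is a nondecreasing function of a continuous seminorm and $v\ge0$ is a nonincreasing function of another.

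(b) (Borell 1974.) The law of $X$, and its conditional law on a convex set of positive probability, are log-concave. Hence $\Lambda$ is convex. Under each of these laws, every continuous seminorm satisfies $\mathrm ES^k\le C_k(\mathrm ES)^k$, with $C_k$ depending only on $k$.

**Lemma 2.** Fix $D<\infty$. For $0<\delta\le D$, put $\bar\sigma=\sigma_0+\sigma_1\delta$. With constants that may depend on $D$ and $k\ge1$:

(a) $\Lambda(\delta)\asymp\delta^{-\gamma}$ and $\int\sigma^{-k}d\nu_\delta\le C\bar\sigma^{-k}$. In particular, $\mathrm E\sigma^{-k}<\infty$.

(b) For $0<\theta\le D^{-\gamma}/2$, we have $\nu_\delta(T\le\theta\delta)+\nu_\delta(T>\delta-\theta\delta^{1+\gamma})\le C\theta$.

(c) Uniformly in $0<\eta\le1$,
$$W(\eta)\asymp\eta(\sigma_0+\sigma_1L^{-1/\gamma})^{-2},\qquad\int_0^\eta(\sigma_0+\sigma_1\delta_u)^{-4}du\le CW(\eta)^2/\eta .$$

*Proof.* (a) It is classical that $-\log\mathrm P(\sum_jj^{-a}\xi_j^2\le\delta^2)\asymp\delta^{-\gamma}$ as $\delta\to0$; see Li and Shao (2001). Since $T\le C_2\|X\|_2$, this gives $\Lambda(\delta)\le C\delta^{-\gamma}$ for small $\delta$.

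For the converse, let $Y=\sum_{j\le M}\xi_j\phi_j$. The function $\sum_{j\le M}\phi_j^2$ is at most $CM$ and has integral $M$, so $\mathrm E\|Y\|_1\ge c\sqrt M$. As $\|Y\|_1$ is 1-Lipschitz in $(\xi_j)$, Gaussian concentration gives $\mathrm P(\|Y\|_1\le c\sqrt M/2)\le e^{-c'M}$. In law, $X$ is the sum of $cM^{-a/2}Y$ and an independent Gaussian element. Anderson's inequality therefore gives $\Lambda(cM^{(1-a)/2})\ge c'M$ for every $M$.

Thus $\Lambda(\delta)\asymp\delta^{-\gamma}$ near zero. This extends to $(0,D]$, because $\Lambda$ is monotone, and is positive since $T$ is unbounded. Being finite and convex with limit zero, $\Lambda$ is also continuous and strictly decreasing.

For $t$ below a constant,
$$\nu_\delta(T\le t\delta)=e^{\Lambda(\delta)-\Lambda(t\delta)}\le e^{-\delta^{-\gamma}(ct^{-\gamma}-C)}\le e^{-c't^{-\gamma}}.$$
Hence $\int(\delta/T)^kd\nu_\delta\le C$. It remains to note that $\sigma/\bar\sigma\ge T/\delta$ when $T\le\delta$.

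(b) The first term is bounded by Markov's inequality for $\delta/T$. With $h=\theta\delta^{1+\gamma}\le\delta/2$, convexity bounds the second term by
$$\Lambda(\delta-h)-\Lambda(\delta)\le(2h/\delta)\Lambda(\delta/2)\le C\theta.$$

(c) For $\eta\le1/2$, apply (a) with $\delta=\delta_\eta\asymp L^{-1/\gamma}$. For $\eta>1/2$, each integral lies between its value at $1/2$ and twice that value. ∎

The next three lemmas give the lower bounds. In them the errors have the asymmetric Laplace density
$$f(u)=f_0\exp[-f_0\rho_\tau(u)/\{\tau(1-\tau)\}],$$
which belongs to $\mathcal F$.

**Lemma 3.** Let $J$ be finite. Give the $\beta_j$, $j\in J$, independent priors with compactly supported $C^1$ densities and finite Fisher informations $\mathcal J_j$, and set the other coefficients to zero. For any rule, put
$$p(x)=n^{-1}\sum_i\mathrm P(i\text{ is selected}\mid x_i=x),$$
where the probability includes the prior. Then $0\le p\le1$ and $\mathrm Ep(X)\le\eta$. For every estimator and every $j\in J$,
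$$\mathrm E(\hat\beta_j-\beta_j)^2\ge\frac1{I_j+\mathcal J_j},\qquad I_j:=\omega n\kappa_j\,\mathrm E\{p(X)\sigma^{-2}\xi_j^2\}.$$

*Proof.* The bound on $\mathrm Ep$ is the budget constraint. Condition on the curves and the randomization, which are independent of $\beta$. The $k$-th selected index $i_k$ is then a function of the earlier responses, so the likelihood is
$$\prod_k\sigma(x_{i_k})^{-1}f\big\{(y_{i_k}-\langle x_{i_k},\beta\rangle)/\sigma(x_{i_k})\big\}.$$
It is positive and locally Lipschitz in $\beta$, and its score for $\beta_j$ is
$$\frac{f_0}{\tau(1-\tau)}\sum_k\psi_\tau(e_{i_k})\frac{\langle x_{i_k},\phi_j\rangle}{\sigma(x_{i_k})}.$$
Each $e_{i_k}$ is independent of $\beta$ and of the past. So this is a sum of martingale differences, with second moment $I_j$, and it is orthogonal to the score of the prior. Let $\Gamma_j$ be the sum of the two scores. Integration by parts in $\beta_j$ gives $\mathrm E\{(\hat\beta_j-\beta_j)\Gamma_j\}=1$, and the Cauchy–Schwarz inequality finishes the proof. This is the van Trees argument (Gill and Levit 1995). ∎

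**Lemma 4.** Let $0\le p\le1$ and $\mathrm Ep(X)\le\eta$, and put $v_j=I_j/(N\kappa_j)$. Then, for every $M\ge1$,
$$\sum_{j\le M}(v_j-1)_+\le C(\sqrt{ML}+L).$$

*Proof.* We have $v_j=\mathrm E(p\sigma^{-2}\xi_j^2)/W(\eta)$. Let $U=\sum(\xi_j^2-1)$, where the sum is over those $j\le M$ with $v_j>1$.

For a random variable $G\ge0$ with decreasing rearrangement $G^*$, we have $\mathrm E(pG)\le\int_0^\eta G^*$. With Lemma 2(c), this gives
$$\mathrm E(p\sigma^{-2})\le W(\eta),\qquad\mathrm E(p\sigma^{-4})\le CW(\eta)^2/\eta.$$
Since $\mathrm P(U>2\sqrt{Mt}+2t)\le e^{-t}$ (Laurent and Massart 2000), it also gives $\mathrm E(pU_+^2)\le C\eta(ML+L^2)$. Therefore
$$W(\eta)\sum_{j\le M}(v_j-1)_+\le\mathrm E(p\sigma^{-2}U)\le\{\mathrm E(p\sigma^{-4})\,\mathrm E(pU_+^2)\}^{1/2}\le CW(\eta)(\sqrt{ML}+L).\qquad∎$$

**Lemma 5.** Let $\bar N\to\infty$, and let $m$ and $\ell_j$ correspond to $\bar N$. Suppose that a sequence of rules satisfies
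$$\sum_{j\le m}\{I_j/(\bar N\kappa_j)-1\}_+=o(m)$$
uniformly over the priors of Lemma 3. Then every estimator has maximal risk at least $\{1+o(1)\}\mathcal P(\bar N)$.

*Proof.* We follow the approach of Belitser and Levit (1995). Fix $\varepsilon\in(0,1/2)$. By smoothly truncating a normal law, choose $\zeta$ with a compactly supported $C^1$ density, $\mathrm E\zeta^2\le1-\varepsilon$, and Fisher information at most $1+3\varepsilon$. For $j\in J=\{j:\varepsilon m\le j<m\}$, let
$$\beta_j=t_j\zeta_j,\qquad t_j^2=\frac{(m/j)^s-1}{\bar N\kappa_j},$$
with independent copies $\zeta_j$ of $\zeta$.

Then $j^{2s}t_j^2=m^{2s}\ell_j(1-\ell_j)/(\bar N\kappa_j)=O(1/m)$, and by (3) the sum of these terms is at most $Q+o(1)$. Chebyshev's inequality gives $\mathrm P(\beta\notin\Theta)=O(1/m)$.

Project the estimator on the smallest box that contains the support of the prior. For $\beta$ in the box this does not increase the loss, and the loss becomes at most $C\sum_Jt_j^2=O(m^{-2s})$. By Lemma 3, the maximal risk over $\Theta$ is at least
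$$\sum_{j\in J}\frac1{I_j+(1+3\varepsilon)t_j^{-2}}-O(m^{-2s-1}).$$

Now use $(Av+B)^{-1}\ge(A+B)^{-1}-(v-1)_+/A$ with $A=\bar N\kappa_j$ and $v=I_j/A$. Since $1/A=O(m^{-2s-1})$ and $(A+t_j^{-2})^{-1}=\ell_j/A$, the last display is at least
$$\frac1{1+3\varepsilon}\sum_{j\in J}\frac{\ell_j}{\bar N\kappa_j}-o(m^{-2s}).$$
The terms with $j<\varepsilon m$ contribute $O(\varepsilon^{a+1}m^{-2s})$ to the first sum in (3). Let $\varepsilon\to0$. ∎

The last two lemmas serve for the upper bounds. For a law $\mu$, write $\|b\|_\mu^2=\int\langle x,b\rangle^2d\mu$.

**Lemma 6.** Let $\delta\le D$, $\bar\sigma=\sigma_0+\sigma_1\delta$ and $K\ge1$. Let $\mu$ be concentrated on $\{0<\|x\|_*\le\delta\}$, with $\|\phi_j\|_\mu^2\le\kappa_j$ for $j>K$. Take $k$ independent observations from (1) with curves of law $\mu$, and let $\tilde\beta$ minimize their check loss over $\Theta$. Then
$$\mathrm E\|\tilde\beta-\beta\|_\mu^4\le C(\bar\sigma^2K/k+K^{-2s-a})^2 .$$

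*Proof.* Put $w=\langle x,b-\beta\rangle/\bar\sigma$, $d(b)=\|b-\beta\|_\mu/\bar\sigma$ and
$$l_b=\{\rho_\tau(y-\langle x,b\rangle)-\rho_\tau(y-\langle x,\beta\rangle)\}/\bar\sigma.$$
By (6) and $\delta\le C\bar\sigma$, we have $|l_b|\le|w|\le C$. Assumption 3 gives $|F(u)-\tau|\ge c|u|$ on bounded intervals. By Knight's identity and $\sigma(x)\le\bar\sigma$,
$$\mathrm E(l_b\mid x)=\int_0^w\{F(u\bar\sigma/\sigma(x))-\tau\}\,du\ge cw^2.$$

Let $\mathrm P_k$ denote the empirical mean, and let
$$Z(t)=\sup\{\mathrm El_b-\mathrm P_kl_b:\ b\in\Theta,\ d(b)\le t\}.$$
If $d(\tilde\beta)\ge t$, convexity gives a point $b$ between $\beta$ and $\tilde\beta$ with $d(b)=t$ and $\mathrm P_kl_b\le0$. Hence $Z(t)\ge ct^2$ on this event.

By symmetrization and contraction (Ledoux and Talagrand 1991), $\mathrm EZ(t)$ is at most $C/\bar\sigma$ times the Rademacher average of the corresponding functions $\langle\cdot,b-\beta\rangle$. We bound this average in the manner of Mendelson (2002). Let $\chi_j=\langle\cdot,\phi_j\rangle$, and let $\Pi$ be the orthogonal projection in $L^2(\mu)$ on the span of $\chi_1,\dots,\chi_K$. Then
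$$\langle\cdot,b-\beta\rangle=\Pi\langle\cdot,b-\beta\rangle+\sum_{j>K}(b_j-\beta_j)(\chi_j-\Pi\chi_j).$$
The first part contributes at most $\bar\sigma t\sqrt{K/k}$. By the Cauchy–Schwarz inequality, the second contributes at most $2(Q\sum_{j>K}j^{-2s}\kappa_j/k)^{1/2}$. Thus
$$\mathrm EZ(t)\le C(tt_0+t_0^2),\qquad t_0^2=K/k+K^{-2s-a}/\bar\sigma^2.$$

Bousquet's (2002) inequality gives $Z(t)\le2\mathrm EZ(t)+C(t\sqrt{u/k}+u/k)$ with probability at least $1-e^{-u}$. Taking $u=c'kt^2$ with $c'$ small, we get $\mathrm P\{d(\tilde\beta)\ge t\}\le e^{-c'kt^2}$ for $t\ge C't_0$. Integration gives $\mathrm Ed(\tilde\beta)^4\le Ct_0^4$. ∎

**Lemma 7.** Let $\delta\le D$, $\nu=\nu_\delta$ and $\bar\sigma=\sigma_0+\sigma_1\delta$. For sufficiently small $\theta$, the functions in (4) have the following properties.

(a) $\int z_j(x)\langle x,b\rangle\,d\nu=b_j$ for every $b\in L^2[0,1]$.

(b) $\bar g\ge(1-C\sqrt\theta)\int\sigma^{-2}d\nu\ge\bar\sigma^{-2}/2$.

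(c) $\|\sigma z_j\|_{L^2(\nu)}\le\bar g^{-1/2}(\kappa_j^{-1/2}+d_j)$, where $\sum_jd_j^2\le C_\theta\delta^{-2-2\gamma}$.

(d) $\|\sum_{j\le M}\sigma^2z_j^2\|_{L^2(\nu)}\le C_\theta\bar\sigma^2(M^{a+1}+\delta^{-2-2\gamma})$ for $M\ge1$.

*Proof.* The function $g$ is nonincreasing in $\|x\|_*$, and $g\le\min\{\sigma^{-2},(\theta\bar\sigma)^{-2}\}$. It is Lipschitz on $L^2[0,1]$ with constant at most $C\theta^{-3}\bar\sigma^{-2}\delta^{-1-\gamma}$. By Rademacher's theorem on finite-dimensional sections, the $\partial_jg$ exist almost surely and
$$\sum_j(\partial_jg)^2\le C_\theta\bar\sigma^{-4}\delta^{-2-2\gamma}.\tag{7}$$
Both $g$ and $\partial_jg$ vanish on $\{T>\delta\}$.

(a) Gaussian integration by parts in $\xi_j$ gives
$$\mathrm E\{\kappa_j^{-1/2}\xi_j\,g\,\langle X,b\rangle\}=\mathrm E\{\partial_jg\,\langle X,b\rangle\}+b_j\mathrm Eg .$$
Divide by $\mathrm Eg=\bar g\,\mathrm P(T\le\delta)$.

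(b) Outside the two events of Lemma 2(b), we have $g=\sigma^{-2}$. By the Cauchy–Schwarz inequality and Lemma 2(a), these events contribute at most $C\sqrt\theta\,\bar\sigma^{-2}$ to $\int\sigma^{-2}d\nu$. That integral is at least $\bar\sigma^{-2}$.

(c) By Lemma 1(a), $\int\sigma^2g^2\xi_j^2d\nu\le\int g\xi_j^2d\nu\le\bar g$. Put $d_j^2=\int\sigma^2(\partial_jg)^2d\nu/\bar g$, and use the triangle inequality, (b) and (7).

(d) By (b) and (7), $\nu$-almost surely,
$$\sum_{j\le M}\sigma^2z_j^2\le C_\theta\bar\sigma^2\Big(\sum_{j\le M}\xi_j^2/\kappa_j+\delta^{-2-2\gamma}\Big).$$
Lemma 1(a) gives $\int\xi_j^4d\nu\le3$, and (d) follows. ∎

We now prove the four theorems.

### Proof of Theorem 1

Constants may depend on $\varepsilon$ and $\theta$. Assume $L=O(m)$. We have $\delta\le D:=\delta_{1-\varepsilon}$ and $\Lambda(\delta)\asymp L$. Lemma 2 gives
$$\delta^{-2-2\gamma}\asymp L^{a+1},\qquad r\bar\sigma^{-2}\asymp N\asymp m^{2s+a+1}.\tag{8}$$
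Also $N\le CrL^{a-1}\le Crm^{a-1}$. Hence $m^{2s+2}\le Cr$, and so $m^2/r\to0$.

Since $W(u)/u$ is nonincreasing, $\int\sigma^{-2}d\nu_\delta\ge W(\eta)/\eta$. By Lemma 7(b), for small $\theta$ and large $r$,
$$\omega k_2\bar g\ge(1-4\varepsilon)N.\tag{9}$$

The number of curves in the ball is binomial with mean $(1-\varepsilon)r$. The case in which we set $\hat\beta=0$ therefore contributes $O(e^{-cr})$ to the risk, which is negligible. Otherwise, condition on the set of indices of these curves. The corresponding pairs are then independent, with curves of law $\nu=\nu_\delta$.

Put $\Delta=\tilde\beta-\beta$ and $w(x)=\langle x,\Delta\rangle/\sigma(x)$. By the Cauchy–Schwarz inequality and Lemmas 1(b) and 2(a),
$$\int w^4d\nu\le C\|\Delta\|_\nu^4/\bar\sigma^4.$$
Lemma 1(a) gives $\|\phi_j\|_\nu^2\le\kappa_j$, so Lemma 6 applies with $K=\lceil m\rceil$. Together with (8), it yields
$$\mathrm E\int w^4d\nu\le C(m/r)^2.\tag{10}$$

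Write $\hat\beta_j-\beta_j=-(1-\ell_j)\beta_j+\ell_jA_j+\ell_jR_j$, where
$$A_j=\frac1{f_0k_2}\sum_{\mathcal I_2}z_j(x_i)\sigma(x_i)\psi_\tau(e_i),$$
$$R_j=\Delta_j+\frac1{f_0k_2}\sum_{\mathcal I_2}z_j(x_i)\sigma(x_i)\{\psi_\tau(e_i-w(x_i))-\psi_\tau(e_i)\}.$$

Given $x_i$ and $\Delta$, the difference in braces has mean $\tau-F(w)$, which is within $C_1w^2/2$ of $-f_0w$. Its second moment is $|F(w)-\tau|\le C|w|$. By Lemma 7(a), the term $-f_0w$ cancels $\Delta_j$ exactly in the conditional mean of $R_j$. Adding the squared conditional mean and the conditional variance gives
$$\mathrm E(R_j^2\mid\Delta)\le C\int\sigma^2z_j^2d\nu\int w^4d\nu+\frac Cr\int\sigma^2z_j^2|w|\,d\nu.$$
Sum over $j\le m$, and use Lemma 7(d), (8) and (10):
$$\sum_{j\le m}\mathrm ER_j^2\le C\frac{\bar\sigma^2m^{a+1}}r\Big(\frac{m^2}r+\sqrt{\frac mr}\Big)=o(m^{-2s}).$$

Next, $\mathrm EA_j=0$, $\mathrm EA_j^2=\|\sigma z_j\|_{L^2(\nu)}^2/(\omega k_2)$, and $\sum_j(1-\ell_j)^2\beta_j^2\le Qm^{-2s}$. By Lemma 7(c), (8) and (9),
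$$\sum_j\mathrm E\{\ell_jA_j-(1-\ell_j)\beta_j\}^2\le Qm^{-2s}+\frac{\{(\sum_j\ell_j^2/\kappa_j)^{1/2}+CL^{(a+1)/2}\}^2}{(1-4\varepsilon)N}.$$
Since $\sum_j\ell_j^2/\kappa_j\asymp m^{a+1}$, this is $O(m^{-2s})$. If $L=o(m)$, the term in $L$ is negligible, and (3) gives
$$Qm^{-2s}+\sum_j\frac{\ell_j^2}{N\kappa_j}\sim\mathcal P(N).$$
The triangle inequality completes the proof. ∎

### Proof of Theorem 2

For any sequence of rules, Lemma 4 and $L=o(m)$ verify the hypothesis of Lemma 5 with $\bar N=N$. This proves the lower bound. The upper bound follows from Theorem 1 by letting $\varepsilon\to0$ sufficiently slowly. The rule itself does not depend on $\varepsilon$. ∎

### Proof of Theorem 3

The kernel of $S$ is a proper closed subspace, so $S(X)>0$ almost surely. Normalize so that $\mathrm ES(X)=1$, and let $\Sigma=\sum_{i\ge2}S(x_i)$. For every prior,
$$p(x)=1-\mathrm E\Big\{1-\frac{S(x)}{S(x)+\Sigma}\Big\}^r .$$
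This is a nondecreasing function of $S(x)$, and $\sigma^{-2}$ is a nonincreasing function of $\|x\|_*$. Lemma 1(a) therefore gives
$$\mathrm E(p\sigma^{-2})\le\eta\,\mathrm E\sigma^{-2}.$$

By Lemma 1(b), $\mathrm ES^4\le C$, so the Paley–Zygmund inequality gives $\mathrm P(S\ge1/2)\ge c$. By Hoeffding's inequality, $\Sigma\ge c'n$ with probability at least $1-e^{-c'n}$. Hence
$$p(x)\le\frac{rS(x)}{c'n}+e^{-c'n}\le C\eta\{1+S(x)\},$$
and $\mathrm Ep^4\le C\eta^4$.

Put $m=m(N_0)$ and $v_j=I_j/(N_0\kappa_j)$, and define $U$ as in Lemma 4 with $M=m$. By Hölder's inequality,
$$\sum_{j\le m}(v_j-1)_+\le\frac{\mathrm E(p\sigma^{-2}U)}{\eta\,\mathrm E\sigma^{-2}}\le\frac{(\mathrm Ep^4\,\mathrm E\sigma^{-8})^{1/4}(2m)^{1/2}}{\eta\,\mathrm E\sigma^{-2}}\le C\sqrt m .$$
Now apply Lemma 5 with $\bar N=N_0$. ∎

### Proof of Theorem 4

In the three regimes, let $M$ be the ceiling of
$$(rL^{a-1})^{1/(2s+a+1)},\qquad(rL^a)^{1/(2s+a+2)},\qquad r^{1/(2s+1)},$$
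respectively. We must show that $\mathcal R(n,r)\asymp M^{-2s}$. Note that $L\le M$ in the first regime and $M\le2L$ in the second.

*Lower bound.* Let $\beta_j=cM^{-s-1/2}\zeta_j$ for $M<j\le2M$. Here the $\zeta_j$ are independent, with a fixed $C^1$ density supported in $[-1,1]$ and of finite Fisher information. For small $c$, this prior is supported in $\Theta$. Let $\bar I$ be the average of $I_j$ over these $j$. Lemma 3 and Jensen's inequality bound the risk below by
$$\frac M{\bar I+CM^{2s+1}}.$$
Lemmas 2(c) and 4 give $\bar I\le CrL^{a-1}M^{-a}(1+L/M)$, and (6) gives $\bar I\le Cr$. In each regime, therefore, $\bar I\le CM^{2s+1}$.

*Upper bound.* If $L\le L_1$, then $L=O(m)$ and Theorem 1 applies. Otherwise put $L'=\min(L,L_2)$. In both remaining regimes,
$$M=\lceil(rL'^a)^{1/(2s+a+2)}\rceil,\qquad M\le2L',\qquad L'^a\le M^{a+1}.\tag{11}$$
Choose $\delta$ with $\Lambda(\delta)=L'/4$, so that $\delta^2\asymp L'^{1-a}$.

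*Step 1: the spikes.* For $u\in[0,1]$, let
$$h_u=\alpha\sum_{j\le2M}\lambda_j\phi_j(u)\phi_j,\qquad\lambda_j=\min\Big\{1,\,2-\frac{2j-1}{2M}\Big\},\qquad\alpha^2=c_0L'M^{-a-1}.$$
Then $h_u(t)=\alpha\{\mathcal D(t-u)-\mathcal D(t+u)\}$, where
$$\mathcal D(v)=\sum_{j\le2M}\lambda_j\cos\frac{(2j-1)\pi v}2=\frac{\mathcal V(\pi v/2)-\mathcal V(\pi v/2+\pi)}4 .$$
Here $\mathcal V=2\mathcal K_{4M}-\mathcal K_{2M}$, and $\mathcal K_q(z)=\sum_k(1-|k|/q)_+e^{\mathrm ikz}\ge0$ is the Fejér kernel. Since $\int_0^{2\pi}|\mathcal V|\le6\pi$, we have $\|h_u\|_*\le C\alpha$. By (11), $\alpha\le C\delta$.

Write $[x,h]=\sum_j\langle x,\phi_j\rangle\langle h,\phi_j\rangle/\kappa_j$. For small $c_0$,
$$[h_u,h_u]\le C\alpha^2M^{a+1}\le L'/4.$$

*Step 2: finding them in the pool.* Let
$$\mathcal C_u=\{v:\|v\|_*\le\delta,\ |[v,h_u]|\le\sqrt{L'}\}.$$
The variable $[X,h_u]$ is centred with variance $[h_u,h_u]$. By Chebyshev's inequality and Lemma 1(a), $\mathrm P(X\in\mathcal C_u)\ge e^{-L'/4}/2$.

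Draw $u$ uniformly from $[0,1]$, draw $V$ from the law of $X$ given $\mathcal C_u$, and let $\mu$ be the law of $V+h_u$. By the Cameron–Martin formula, its density with respect to the law of $X$ is
$$q(x)=\int_0^1\frac{I(x-h_u\in\mathcal C_u)}{\mathrm P(X\in\mathcal C_u)}\exp\{[x-h_u,h_u]+\tfrac12[h_u,h_u]\}\,du\le2e^{3L'/8+\sqrt{L'}}.$$
For large $r$, this is at most $e^{L-1}/2=n/(2r)$.

Accept each curve independently with probability $2rq(x_i)/n$. Except with probability at most $e^{-r/4}$, in which case we return zero, at least $r$ curves are accepted. The first $r$ of them are independent with law $\mu$, and we read their responses.

*Step 3: estimation.* Under $\mu$ we have $\|x\|_*\le C\delta$. For $j>2M$, the spikes have no $j$-th coefficient, so Lemma 1(a) gives $\|\phi_j\|_\mu^2\le\kappa_j$. Since $V$ is symmetric given $u$,
$$\|b\|_\mu^2\ge\int_0^1\langle h_u,b\rangle^2du\ge\alpha^2\sum_{j\le M}b_j^2 .$$
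Apply Lemma 6 with $k=r$, $K=2M$ and radius $C\delta$. Its estimator satisfies
$$\mathrm E\|\tilde\beta-\beta\|_2^2\le\frac C{\alpha^2}\Big(\frac{\delta^2M}r+M^{-2s-a}\Big)+4QM^{-2s}\le C\Big(\frac{M^{a+2}}{rL'^a}+\frac{M^{1-2s}}{L'}+M^{-2s}\Big).$$
By (11), this is $O(M^{-2s})$. ∎
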